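# Unbiased Estimation of Risk for Normal Scale Mixtures with an Unknown Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

This note asks when a shrinkage estimator of a location vector of dimension $p\ge3$ has an exactly unbiased estimator of its invariant quadratic risk. The error is a scale mixture of normals whose known mixing law has a finite mean and a finite negative moment of order greater than one. An unknown scale is estimated independently by a linear combination of two chi-squares. If the Laplace transform of the mixing law has a zero in the open right half-plane, the James–Stein estimator has no unbiased risk estimator. If there is no such zero and $p+m\ge7$, where $m$ is the number of degrees of freedom carrying the larger weight, then every estimator in a smooth class containing the James–Stein estimator has one. For a mixture of two normals and any degrees of freedom, the James–Stein risk is unbiasedly estimable exactly when the wider component has probability at most $1/2$.

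## 1. Introduction

The note [N] extends the minimax estimators of Berger (1975) to an observation $z\in\mathbb R^p$, $p\ge3$, with density

$$f(z\mid\theta)=\int_0^\infty\frac{|\Sigma|^{-1/2}}{(2\pi\tau^2v)^{p/2}}\exp\Big\{-\frac{(z-\theta)'\Sigma^{-1}(z-\theta)}{2\tau^2v}\Big\}\,dF(v).\tag{1.1}$$

Here $\Sigma$ and $F$ are known, while $\theta$ and $\tau^2$ are not. Independently of $z$ one observes

$$w=\tau^2V,\qquad V=c_1w_1+c_2w_2,$$

where $w_1\sim\chi^2_m$ and $w_2\sim\chi^2_n$ are independent and the weights are known. We take $c_1>0$ and $c_1>c_2$. The weight $c_2$ may be negative, and a single chi-square is the case $c_2=0$. Throughout, $v\sim F$ satisfies

$$Ev<\infty,\qquad Ev^{-\gamma}<\infty\quad\text{for some }\gamma\in(1,3/2).\tag{1.2}$$

The closing remarks of [N] trace its results to integration by parts, which there yields only inequalities for the risk. In the normal model it yields more: a statistic whose expectation equals the risk. We ask whether such a statistic exists in model (1.1). The answer is governed by the complex zeros of

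$$L(u)=Ee^{-uv},\qquad u\in\Pi=\{\operatorname{Re}u>0\}.$$

For normal errors, unbiased risk estimators are due to Stein (1981) and, with a chi-square scale estimate, to Efron and Morris (1976). Fourdrinier and Wells (1995, 2012) treat nonnormal errors when $z$ and a residual vector are jointly spherical. The residual then shares the mixing variable of $z$, whereas $w$ carries no information about $v$. When the noise law is completely known, Averkamp and Houdré (2006) give exact risk estimators for infinitely divisible and some other laws. Fathi, Goldstein, Reinert and Saumard (2022) bound the bias of the normal formula under nonnormal noise, including $t$ and contaminated normal noise. I know of no earlier existence criterion, or nonexistence result, for nonnormal noise with an independently estimated scale.

Section 2 gives the criterion. Section 3 applies it to the examples named in [N], the contaminated normal and the elliptical $t$, and to some other mixing laws.

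## 2. Unbiased Risk Estimators

The loss is $(\delta-\theta)'\Sigma^{-1}(\delta-\theta)/\tau^2$, so we may take $\Sigma=I$. The estimators of [N] then have the form

$$\delta_h=(1-h(x))z,\qquad x=z'z/w.\tag{2.1}$$

Functions given on $(0,\infty)$ are set equal to zero at negative arguments. In particular $\delta_h=z$ when $w<0$. Call $h$ *regular* if it is infinitely differentiable on $(0,\infty)$ and

$$\sup_{x>0}x^{j+1}|h^{(j)}(x)|<\infty,\qquad j=0,1,2,\dots$$

Examples are the James–Stein choice $h=r/x$ and the choice $h=r/(b+x)$, with $r,b>0$.

An *unbiased risk estimator* for $\delta_h$ is a statistic $U$ such that, for all $(\theta,\tau^2)$, $E|U|$ is finite and $EU$ equals the risk of $\delta_h$. No invariance, smoothness or growth condition is placed on $U$.

Define $G$ and $K=K_h$ by

$$G(y)=E\,h(y\chi^2_{p+2}/V)=\int_0^\infty e^{-uy}K(u)\,du,\qquad y>0,\tag{2.2}$$

with the chi-square independent of $V$. Lemma 2.3 shows that $K$ exists and extends analytically to $\Pi$.

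**Theorem 2.1.** Assume (1.2) and let $h$ be regular.

(i) If $\delta_h$ has an unbiased risk estimator, then

$$K_h(u)=0\quad\text{at every zero }u\in\Pi\text{ of }L.\tag{2.3}$$

This holds even if the risk estimator may use $\tau^2w_1$ and $\tau^2w_2$ separately.

(ii) If (2.3) holds and $p+m\ge7$, then $\delta_h$ has an unbiased risk estimator that depends only on $x$.

For $h=r/x$, the function $K_h$ is the nonzero constant $rE(V_+)/p$. This gives the following.

**Corollary 2.1.** Assume (1.2) and $p+m\ge7$. The following are equivalent:

(a) the James–Stein estimator has an unbiased risk estimator;

(b) every $\delta_h$ with $h$ regular has one;

(c) $L$ has no zero in $\Pi$.

That (a) implies (c) holds for all $p\ge3$ and all degrees of freedom.

The proof needs four lemmas. Write $s=\sigma+i\eta$, and let $g^*(s)=\int_0^\infty g(y)y^{s-1}dy$ denote the Mellin transform. Put

$$M(s)=E(V^s;V>0),\qquad \Lambda_p(s)=E(\chi^2_p)^{-s}=2^{-s}\Gamma(p/2-s)/\Gamma(p/2).$$

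The letter $C$ denotes varying constants. We use repeatedly Stirling's estimate $|\Gamma(\sigma+i\eta)|\asymp|\eta|^{\sigma-1/2}e^{-\pi|\eta|/2}$ as $|\eta|\to\infty$.

**Lemma 2.1.** For fixed $\sigma>0$ and large $|\eta|$,

$$C^{-1}|\eta|^{\sigma+(m-1)/2}\le e^{\pi|\eta|/2}|M(s)|\le C|\eta|^{\sigma+(m+n-1)/2}.$$

PROOF. For $c_2=0$ this is Stirling's estimate. Otherwise let $\alpha=(m+n)/2$ and write $V=(w_1+w_2)D$. Here $D=c_1-(c_1-c_2)B$, and $B\sim\mathrm{Beta}(n/2,m/2)$ is independent of $w_1+w_2$. Thus

$$M(s)=2^s\frac{\Gamma(\alpha+s)}{\Gamma(\alpha)}E(D^s;D>0).$$

The last factor is bounded, which gives the upper bound. It remains to bound it below by a multiple of $|\eta|^{-n/2}$.

This factor is a Fourier integral in the variable $\log D$, and its integrand is smooth apart from algebraic endpoint singularities. By the endpoint expansion for such integrals (Erdélyi 1956, §2.8), the endpoint $\log c_1$ and, when $c_2>0$, the endpoint $\log c_2$ contribute terms whose moduli are asymptotic to

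$$\frac{\Gamma(\alpha)c_1^\sigma}{\Gamma(m/2)}\Big(\frac{c_1}{(c_1-c_2)|\eta|}\Big)^{n/2}\quad\text{and}\quad\frac{\Gamma(\alpha)c_2^\sigma}{\Gamma(n/2)}\Big(\frac{c_2}{(c_1-c_2)|\eta|}\Big)^{m/2}.$$

If $c_2<0$, only the first term occurs, since the integrand and its derivatives decay exponentially at $-\infty$. If $c_2>0$, the terms cannot cancel: their orders differ when $m\ne n$, and the first coefficient is strictly larger when $m=n$. Q.E.D.

Call a function $g$ on $(0,\infty)$ *attainable* if there is a function $U_g$ such that, for all $y>0$,

$$E|U_g(y/V)|\le C(1+y^{-\gamma}),\qquad E\,U_g(y\chi^2_p/V)=g(y).\tag{2.4}$$

The attainable functions form a linear space. If $g$ is real, $U_g$ may be taken real. Call $\sigma$ *good* if $M$ has no zero with real part $\sigma$. All but countably many $\sigma>0$ are good.

**Lemma 2.2.** Let $\sigma\in(0,\gamma)$ be good, and let $g$ be continuous with $\int_0^\infty|g(y)|y^{\sigma-1}dy<\infty$. If

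$$|g^*(\sigma+i\eta)|\le C(1+|\eta|)^\kappa e^{-\pi|\eta|}\quad\text{for some }\kappa<(p+m-3)/2,$$

then $g$ is attainable.

PROOF. By Lemma 2.1, $|M\Lambda_p|\ge C^{-1}(1+|\eta|)^{(p+m)/2-1}e^{-\pi|\eta|}$ on the line $\operatorname{Re}s=\sigma$. So $g^*/(M\Lambda_p)$ is square integrable there. By Plancherel's theorem,

$$U_g(x)=\frac1{2\pi i}\int_{(\sigma)}\frac{g^*(s)}{M(s)\Lambda_p(s)}x^{-s}ds$$

defines a function with $x^\sigma U_g\in L^2(dx/x)$.

Since $M$ is also square integrable on the line, $y^\sigma EU_g(y/V)$ is a multiplicative convolution of two functions in $L^2(dx/x)$. The Cauchy–Schwarz inequality and Parseval's formula give

$$E|U_g(y/V)|\le Cy^{-\sigma},\qquad EU_g(y/V)=\frac1{2\pi i}\int_{(\sigma)}\frac{g^*(s)}{\Lambda_p(s)}y^{-s}ds.$$

The last integral converges absolutely. Replace $y$ by $y\chi^2_p$, take expectations and apply Mellin inversion. Q.E.D.

Let $\Omega=\mathbb C\setminus(-\infty,0]$. For $\pi/2<\phi<\pi$, let $\mathcal C_\phi$ be the contour that comes in from infinity along the ray of argument $-\phi$, follows the unit circle through $1$, and leaves along the ray of argument $\phi$. Put

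$$\tilde h(x)=xh(x)^2,\qquad A(y)=E\big[V\,\tilde h(y\chi^2_p/V)\big].$$

**Lemma 2.3.** Let $h$ be regular.

(a) $A$ is attainable.

(b) $A$ and $G$ extend analytically to $\Omega$, and are bounded there outside any neighbourhood of $0$.

(c) There is an analytic $K$ on $\Pi$ satisfying (2.2), and $|K(u)|\le C_\nu(|u|^{-\nu}+|u|^\nu)$ for every $\nu>0$.

(d) If $v\ge0$ and $|\arg u|<\phi-\pi/2$, then $\int_{\mathcal C_\phi}e^{u\lambda}G(\lambda+v)\,d\lambda=2\pi i\,e^{-uv}K(u)$.

PROOF. Choose good numbers

$$0<\sigma_0<1<\sigma_1<\gamma.\tag{2.5}$$

Split $h=h_0+h_1$, with $h_0=xh/(1+x)$ and $h_1=h/(1+x)$. Every derivative $(x\,d/dx)^kh_j$ is integrable against $x^{\sigma_j-1}dx$. Hence $h_j^*$ decreases faster than any power of $|\eta|$ on the line $\sigma_j$. The same applies to the regular function $\tilde h$.

The corresponding parts of $G$ and $A$ are continuous and have Mellin transforms

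$$G_j^*(s)=h_j^*(s)M(s)\Lambda_{p+2}(s),\qquad A_j^*(s)=\tilde h_j^*(s)M(s+1)\Lambda_p(s).$$

Each is $e^{-\pi|\eta|}$ times a rapidly decreasing function. Lemma 2.2 gives (a). Since $|y^{-s}|\le|y|^{-\sigma}e^{\pi|\eta|}$ on $\Omega$, the Mellin inversion formula gives (b).

Now set

$$K(u)=\sum_{j=0}^1\frac1{2\pi i}\int_{(\sigma_j)}G_j^*(s)\frac{u^{s-1}}{\Gamma(s)}\,ds.\tag{2.6}$$

This is analytic on $\Pi$ and is $O(|u|^{\sigma_0-1}+|u|^{\sigma_1-1})$ there. It satisfies (2.2) by Fubini's theorem, so it does not depend on the $\sigma_j$. Taking both near $1$ gives (c).

Finally, Hankel's formula gives

$$\int_{\mathcal C_\phi}e^{u\lambda}(\lambda+v)^{-s}d\lambda=2\pi i\,e^{-uv}u^{s-1}/\Gamma(s).$$

Inserting this in the inversion formula for $G$ gives (d). Q.E.D.

Put $\psi=-L'/L$ and $\omega_\nu(u)=u^{-\nu}(1+u)^{2\nu}$. On $\Pi$ we have $|\omega_\nu(u)|\asymp|u|^{-\nu}+|u|^\nu$.

**Lemma 2.4.** Under (2.3), $W=\psi K$ is analytic on $\Pi$. There is a measure $\rho$ on $\{\operatorname{Re}\zeta\ge0\}$, of mass at most $Ev$, such that for every $\nu>0$,

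$$|W(u)|\le C_\nu|\omega_\nu(u)|\int\frac{\rho(d\zeta)}{|1+\zeta u|^2},\qquad u\in\Pi.$$

PROOF. The poles of $\psi$ are simple and lie at zeros of $K$, so $W$ is analytic. List the zeros $u_j$ of $L$ in $\Pi$ with multiplicity, and put $b_j(u)=(u-u_j)/(u+\bar u_j)$.

Since $|L|\le1$, the Riesz factorization writes $L$ as its Blaschke product times $e^{-\ell}$, with $\operatorname{Re}\ell\ge0$. By the Herglotz representation, there are $\ell_0\ge0$ and a positive measure $\mu$ on $\mathbb R$ with

$$\frac{\operatorname{Re}\ell(u)}{\operatorname{Re}u}=\ell_0+\int\frac{\mu(dy)}{|u-iy|^2},\qquad \ell'(u)=\ell_0-\int\frac{\mu(dy)}{(u-iy)^2}.$$

See Garnett (1981, Chapters I and II) for both results.

The function $K/\omega_\nu$ is bounded and vanishes at $u_j$. Schwarz's lemma gives $|K|\le C_\nu|\omega_\nu b_j|$, with a constant independent of $j$. From $\psi=\ell'-\sum b_j'/b_j$ we obtain

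$$|W(u)|\le C_\nu|\omega_\nu(u)|\Big[\ell_0+\int\frac{\mu(dy)}{|u-iy|^2}+\sum_j\frac{2\operatorname{Re}u_j}{|u+\bar u_j|^2}\Big].\tag{2.7}$$

For real $u>0$,

$$-\frac{\log L(u)}u=\ell_0+\int\frac{\mu(dy)}{u^2+y^2}+\sum_j\frac{-\log|b_j(u)|}u.$$

Letting $u\downarrow0$ and using Fatou's lemma,

$$\ell_0+\int\frac{\mu(dy)}{y^2}+\sum_j\frac{2\operatorname{Re}u_j}{|u_j|^2}\le Ev.$$

Let $\rho$ place these three kinds of mass at $\zeta=0$, $\zeta=i/y$ and $\zeta=1/\bar u_j$ respectively. The bracket in (2.7) then equals $\int|1+\zeta u|^{-2}\rho(d\zeta)$. Q.E.D.

PROOF OF THEOREM 2.1. Write $t=\tau^2$, and give $\theta$ the prior $N(0,\lambda tI)$. Given $v$, the vector $z$ is $N(0,t(\lambda+v)I)$, and $E(z-\theta\mid z,v)=vz/(\lambda+v)$. Expanding the loss shows that the Bayes risk of $\delta_h$ is

$$pEv+EA(\lambda+v)-2pE[vG(\lambda+v)].\tag{2.8}$$

*Part (i).* We turn unbiasedness into a convolution equation in $\lambda$, and then let $t$ tend to zero along two complex rays.

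*Step 1: the convolution equation.* Let $U$ be unbiased and put $S=t(w_1+w_2)$. The ratio $w_2/(w_1+w_2)$ has a fixed law and is independent of $(z,S)$. After averaging over it, we may assume $U=U(z,S)$.

With $\alpha=(m+n)/2$, set

$$J(a,t)=c_0a^{-p/2}t^{-\alpha}\iint U(z,S)\,e^{-z'z/(2a)-S/(2t)}S^{\alpha-1}\,dS\,dz.$$

The constant $c_0$ is chosen so that, for $a,t>0$, this is the mean of $U$ when $z\sim N(0,aI)$ and $S\sim t\chi^2_{m+n}$.

For $a,t>0$, let $\bar J(a,t)$ be the double integral alone, with $|U|$ in place of $U$. It is nondecreasing in both arguments. Integrability of $U$ at $\theta=0$ says that $E[v^{-p/2}\bar J(Tv,T)]<\infty$ for all $T>0$. By monotonicity $\bar J$ is finite everywhere, so $J$ is analytic on $\Pi\times\Pi$. Splitting at $v=1$ also gives

$$E\big[(1+v)^{-p/2}\bar J(T(1+v),T)\big]<\infty\qquad(T>0).\tag{2.9}$$

For $\beta<\pi/2$, let $\Pi_\beta=\{u\ne0:|\arg u|\le\beta\}$. In this sector, $\operatorname{Re}u\ge|u|\cos\beta$ and $\operatorname{Re}(1/u)\ge\cos\beta/|u|$. Hence, if $a,t\in\Pi_\beta$, $\max(|a|,|t|)\le T\cos\beta$ and $y\ge0$,

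$$|J(a+ty,t)|\le C\min(|a|,|t|)^{-p/2}|t|^{-\alpha}(1+y)^{-p/2}\bar J(T(1+y),T).\tag{2.10}$$

On $\mathcal D=\{(\lambda,t):t\in\Pi,\ t\lambda\in\Pi\}$ we have $\lambda\in\Omega$. Define

$$\Delta(\lambda,t)=J(t\lambda,t)-pEv-A(\lambda),\qquad \Phi(\lambda)=-2pE[vG(\lambda+v)].$$

By Lemma 2.3(b), $\Phi$ is analytic on $\Omega$ and bounded on each $\mathcal C_\phi$. Averaging the unbiasedness identity over the prior, as (2.9) permits, gives

$$E\Delta(\lambda+v,t)=\Phi(\lambda)\tag{2.11}$$

for positive $\lambda$ and $t$. By (2.9) and (2.10), both sides are analytic functions of $(t\lambda,t)\in\Pi\times\Pi$. So (2.11) holds throughout $\mathcal D$.

*Step 2: a quantity independent of $\lambda$.* Let $u_0\in\Pi$ be a zero of $L$ of order $k$, and put $\varphi(\lambda)=\lambda^{k-1}e^{u_0\lambda}$. Then

$$E\varphi(\lambda-v)=\partial_u^{k-1}[e^{u\lambda}L(u)]_{u=u_0}=0.\tag{2.12}$$

Define

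$$Z(\lambda,t)=E\int_0^v\Delta(\lambda+y,t)\,\varphi(\lambda+y-v)\,dy.$$

For $0\le y\le v$,

$$|\varphi(\lambda+y-v)|\le(1+|\lambda|)^{k-1}|e^{u_0\lambda}|\,(1+v-y)^{k-1}e^{-(v-y)\operatorname{Re}u_0},$$

$$(1+y)^{-p/2}\bar J(T(1+y),T)\le(1+v-y)^{p/2}(1+v)^{-p/2}\bar J(T(1+v),T).$$

These bounds, with (2.9), (2.10) and Lemma 2.3(b), dominate the integrand locally uniformly on $\mathcal D$. Hence $Z$ is analytic there. They also give

$$|Z(\lambda,t)|\le C|t|^{-\alpha-p/2}|\lambda|^{k-1}|e^{u_0\lambda}|\qquad(t,\,t\lambda\in\Pi_\beta,\ \ |t|\le|t\lambda|\le1).\tag{2.13}$$

The inner integral equals $\int_\lambda^{\lambda+v}\Delta(\xi,t)\varphi(\xi-v)\,d\xi$. By (2.11) and (2.12),

$$\partial_\lambda Z=E\big[\Delta(\lambda+v,t)\varphi(\lambda)-\Delta(\lambda,t)\varphi(\lambda-v)\big]=\varphi(\lambda)\Phi(\lambda).$$

Let $P$ be a primitive of $\varphi\Phi$ on $\Omega$. For fixed $t$, the permitted values of $\lambda$ form a half-plane containing $1$. Therefore

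$$Y(t):=P(1)-Z(1,t)=P(\lambda)-Z(\lambda,t)\qquad\text{for all }(\lambda,t)\in\mathcal D.$$

The function $Y$ is analytic on $\Pi$. By (2.13), $Y(t)=O(|t|^{-\alpha-p/2})$ as $t\to0$ in $\Pi_\beta$.

*Step 3: two limits of $Y$.* Choose $\beta<\pi/2$ with $2\beta>\pi/2+|\arg u_0|$. Take

$$t=e^{\mp i\beta}/R,\qquad \lambda=Re^{\pm2i\beta},\qquad R\to\infty.$$

Then $e^{u_0\lambda}$ decays exponentially in $R$. Hence $Z(\lambda,t)\to0$ by (2.13), and $P(\lambda)$ tends to a finite limit $P_\pm$.

Thus $Y(1/\xi)$ has polynomial growth in the sector $|\arg\xi|\le\beta$, $|\xi|\ge1$, and has limits $P_+$ and $P_-$ along its two edges. By the Phragmén–Lindelöf theorem it is bounded in the sector. A bounded analytic function cannot have different limits along the two edges of a sector (Titchmarsh 1939, §§5.61, 5.64). So

$$0=P_+-P_-=\int_{\mathcal C_{2\beta}}\lambda^{k-1}e^{u_0\lambda}\Phi(\lambda)\,d\lambda.$$

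On the other hand, for $u$ near $u_0$, Lemma 2.3(d) and Fubini's theorem give

$$\int_{\mathcal C_{2\beta}}e^{u\lambda}\Phi(\lambda)\,d\lambda=4\pi ip\,L'(u)K(u).$$

Differentiating $k-1$ times at $u_0$ yields $L^{(k)}(u_0)K(u_0)=0$. Since $L^{(k)}(u_0)\ne0$, we have $K(u_0)=0$.

*Part (ii).* Put

$$g(y)=\int_0^\infty e^{-uy}\psi(u)K(u)\,du.\tag{2.14}$$

This converges because $0\le\psi\le Ev$ on the positive axis. Since $L(u)\psi(u)=E(ve^{-uv})$,

$$Eg(\lambda+v)=E[vG(\lambda+v)].\tag{2.15}$$

*Step 1: $g$ is attainable.* Split $W=\psi K$ into $W_0=W/(1+u)$ and $W_1=uW/(1+u)$, and let $g_j$ be the Laplace transform of $W_j$. Choose $\sigma_j$ as in (2.5), and choose $\nu>0$ with $2\nu\le\min(\sigma_0,1-\sigma_0,\sigma_1-1)$. Lemma 2.4 gives

$$|u|^{1-\sigma_j}|W_j(u)|\le C\min(|u|,|u|^{-1})^\nu\int\frac{\rho(d\zeta)}{|1+\zeta u|^2}.\tag{2.16}$$

On the line $\sigma_j$ we therefore have, with absolute convergence,

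$$g_j^*(s)=\Gamma(s)\int_0^\infty u^{1-s}W_j(u)\,\frac{du}u.$$

By (2.16), the path may be rotated to the ray $|\arg u|=\pi/2-\vartheta$, where $\vartheta=1/(1+|\eta|)$ and the argument has the sign opposite to that of $\eta$. On this ray $|u^{1-s}|\le C|u|^{1-\sigma_j}e^{-\pi|\eta|/2}$. Also, with $R=|\zeta u|$,

$$|1+\zeta u|^2\ge(1-R)^2+2R(1-\cos\vartheta).$$

The reciprocal of the right side is at most $4$ outside $1/2\le R\le2$. Its integral against $dR/R$ over that interval is at most $C/\vartheta$. Both bounds are uniform in $\zeta$, and $\rho$ is finite. Hence

$$|g_j^*(s)|\le C|\Gamma(s)|(1+|\eta|)e^{-\pi|\eta|/2}\le C(1+|\eta|)^{\sigma_j+1/2}e^{-\pi|\eta|}.$$

Since $\sigma_j+1/2<2\le(p+m-3)/2$, Lemma 2.2 applies to $g_0$ and $g_1$. This is the only use of $p+m\ge7$.

*Step 2: the estimator.* Set

$$U=pEv+U_A(x)-2p\,U_g(x).\tag{2.17}$$

By scale invariance it suffices to prove unbiasedness when $\tau=1$.

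A noncentral chi-square is stochastically larger than a central one. So (2.4) gives $E_\theta(|U|\mid v)\le C(1+v^{-\gamma})$, uniformly in $\theta$. Likewise the conditional risk given $v$ is at most $C(v+v^{-1})$. Both the conditional mean of $U$ and the conditional risk are continuous in $\theta$. By (1.2), the bias of $U$ is therefore a bounded continuous function of $\theta'\theta$.

By (2.4), (2.8) and (2.15), the bias has mean zero under $N(0,\lambda I)$ for every $\lambda>0$. Uniqueness of Laplace transforms shows that it vanishes identically. Q.E.D.

## 3. Particular distributions

Consider first the contaminated normal, in which

$$P(v=1)=1-\epsilon,\qquad P(v=1+d)=\epsilon,\qquad 0<\epsilon<1,\quad d>0.$$

Here the restriction on $p+m$ can be removed for the James–Stein estimator.

**Theorem 3.1.** For the contaminated normal, with any $p\ge3$ and any degrees of freedom:

(i) The James–Stein estimator has an unbiased risk estimator if and only if $\epsilon\le1/2$.

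(ii) Suppose $\epsilon>1/2$. Let $h\ge0$, $h\not\equiv0$, extend analytically to a sector $|\arg x|<\beta$ in which $xh(x)$ is bounded. Then $\delta_h$ has no unbiased risk estimator. This includes $h=r/(b+x)$.

PROOF. Put $q=\epsilon/(1-\epsilon)$. The zeros of $L$ are

$$u_j=\frac{\log q+(2j+1)\pi i}d,\qquad j\in\mathbb Z.$$

They lie in $\Pi$ exactly when $\epsilon>1/2$.

(i) Necessity follows from Corollary 2.1. Let $q\le1$. By Step 2 of the proof of Theorem 2.1(ii), it suffices to show that the function $g$ in (2.14) is attainable. Here $K$ is constant and

$$\psi=1+d\,\psi_1,\qquad \psi_1(u)=\frac{qe^{-du}}{1+qe^{-du}}.$$

The constant term contributes a multiple of $1/y$, which is attained by a multiple of $1/x$. The Laplace transform $g_1$ of $\psi_1$ has

$$g_1^*(s)=\Gamma(s)\Gamma(1-s)\,d^{s-1}\sum_{j\ge1}(-1)^{j-1}q^jj^{s-1},\qquad0<\sigma<1.$$

Bound the terms with $j\le1+|\eta|$ absolutely, and sum the others by parts. This shows that the series is $O((1+|\eta|)^\sigma)$. Hence $|g_1^*(s)|\le C(1+|\eta|)^\sigma e^{-\pi|\eta|}$. Since $p+m\ge4$, Lemma 2.2 applies with any good $\sigma<1/2$.

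(ii) We may assume $\beta\le\pi/2$. Cauchy's estimates show that $h$ is regular. Rotating the path of the Mellin integrals gives $h_j^*(s)=O(e^{-\beta|\eta|/2})$ on the line $\sigma_j$. By (2.6), $K/\omega_\nu$ then extends to a bounded analytic function on $|\arg u|<\pi/2+\beta/4$.

The map $u\mapsto u^\kappa$, with $\kappa=\pi/(\pi+\beta/2)<1$, takes this sector onto $\Pi$. The points $u_j^\kappa$ have arguments of absolute value less than $\kappa\pi/2$, so

$$\sum_j\frac{\operatorname{Re}u_j^\kappa}{1+|u_j^\kappa|^2}\ge C^{-1}\sum_j(1+|j|)^{-\kappa}=\infty.$$

If (2.3) held, the Blaschke condition would force $K\equiv0$. That is impossible because $G>0$. Q.E.D.

Thus nonexistence occurs arbitrarily near the normal model: any small contamination by a *narrower* normal produces it. It persists however many degrees of freedom $w$ has.

**Theorem 3.2.** Assume (1.2) and $p+m\ge7$. Every $\delta_h$ with $h$ regular has an unbiased risk estimator in each of these cases:

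(a) $F$ is infinitely divisible. This includes the elliptical $t$ with more than two degrees of freedom.

(b) $F$ has an atom of mass at least $1/2$ at the left endpoint $v_0$ of its support.

(c) $F$ is concentrated on $(v_0,\infty)$, $v_0>0$, and has a nonincreasing density there.

PROOF. By Corollary 2.1 it suffices to show that $L$ has no zero in $\Pi$.

(a) The Lévy–Khintchine formula writes $L$ on $\Pi$ as the exponential of an analytic function. The mixing law of the $t$ is inverse gamma, which is infinitely divisible (Grosswald 1976).

(b) Let $a\ge1/2$ be the mass of the atom. The case $a=1$ is immediate. Otherwise $|e^{uv_0}L(u)-a|<1-a\le a$ on $\Pi$.

(c) This is the continuous form of the Eneström–Kakeya argument. Write the density at $v_0+y$ as $\mu((y,\infty))$, with $\mu$ a positive measure on $(0,\infty)$. Then

$$ue^{uv_0}L(u)=\int(1-e^{-uy})\,\mu(dy),$$

which has positive real part on $\Pi$. Q.E.D.

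## 4. Remarks

**1.** The obstruction in Theorem 3.1(i) comes from not knowing $\tau$. For every $\epsilon$, the function $\psi_1$ is smooth on $[0,\infty)$ and decays exponentially together with its derivatives. Hence $g_1^*/\Lambda_p$ is rapidly decreasing on $\sigma=1/2$. If $\tau$ is known, its inverse Mellin transform, evaluated at $z'z/\tau^2$, can replace $U_{g_1}(x)$. The James–Stein risk is then unbiasedly estimable for every $\epsilon$.

**2.** The obstruction does not come from the choice of loss. If the factor $1/\tau^2$ is omitted, the proof of Theorem 2.1(i) applies with $J/t$ in place of $J$. If the loss has a general positive definite matrix $Q$, as in [N], the James–Stein estimator becomes

$$z-\frac{rw_+}{z'\Sigma^{-1}Q^{-1}\Sigma^{-1}z}\,Q^{-1}\Sigma^{-1}z.$$

Under the prior $N(0,\lambda\tau^2\Sigma)$, its Bayes risk has the form (2.8), with a different constant term and with $A$ and $G$ positive multiples of $1/y$. The proof of part (i) uses nothing else about the estimator. So a zero of $L$ in $\Pi$ again rules out an unbiased risk estimator.

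**3.** Several devices used above are classical. Mellin inversion for unbiased estimation of functions of a scale goes back to Tate (1959). The multiplier $\psi$ corresponds to the logarithmic derivative of the characteristic function, which underlies known-scale formulas such as those of Averkamp and Houdré (2006). The functional $Z$ is the usual one for extracting an exponential component from a solution of a convolution equation, as in the work of Delsarte and Leont'ev. Continuation of a nuisance parameter into the complex domain is a method of Linnik (1968).

**4.** I have not proved sufficiency of (2.3) for general $F$ and $h$ when $p+m\le6$, nor an existence theorem for general $Q$. Nonsmooth choices of $h$, such as the positive-part rule, are not covered.

## References

[N] The source note, which extends Berger (1975) to an unknown scale estimated by a linear combination of chi-squares.

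Averkamp, R. and Houdré, C. (2006). Stein estimation for infinitely divisible laws. *ESAIM Probab. Stat.* **10**, 269–276.

Berger, J. (1975). Minimax estimation of location vectors for a wide class of densities. *Ann. Statist.* **3**, 1318–1328.

Efron, B. and Morris, C. (1976). Families of minimax estimators of the mean of a multivariate normal distribution. *Ann. Statist.* **4**, 11–21.

Erdélyi, A. (1956). *Asymptotic Expansions*. Dover.

Fathi, M., Goldstein, L., Reinert, G. and Saumard, A. (2022). Relaxing the Gaussian assumption in shrinkage and SURE in high dimension. *Ann. Statist.* **50**. arXiv:2004.01378.

Fourdrinier, D. and Wells, M. T. (1995). Estimation of a loss function for spherically symmetric distributions in the general linear model. *Ann. Statist.* **23**, 571–592.

Fourdrinier, D. and Wells, M. T. (2012). On improved loss estimation for shrinkage estimators. *Statist. Sci.* **27**, 61–81.

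Garnett, J. B. (1981). *Bounded Analytic Functions*. Academic Press.

Grosswald, E. (1976). The Student $t$-distribution of any degree of freedom is infinitely divisible. *Z. Wahrsch. Verw. Gebiete* **36**, 103–109.

Linnik, Yu. V. (1968). *Statistical Problems with Nuisance Parameters*. American Mathematical Society.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9**, 1135–1151.

Tate, R. F. (1959). Unbiased estimation: functions of location and scale parameters. *Ann. Math. Statist.* **30**, 341–366.

Titchmarsh, E. C. (1939). *The Theory of Functions*, 2nd ed. Oxford University Press.
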